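# A Short Proof That Least-Squares Cross-Validation for the Pair Correlation Function Is Asymptotically Unbiased under Integrable Cumulants

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guan (2007) showed that, up to a constant, his cross-validation criterion is asymptotically unbiased for the mean integrated squared error of a kernel estimator of the pair correlation function. The result concerns increasing domains, a known intensity, and translation invariant cumulant functions that satisfy integrability conditions up to order four. This article gives a shorter proof, in which one inequality replaces an eleven-term expansion and the estimation of its terms. The proof also yields an explicit error bound. The integrability conditions are taken in the form that the original proof requires, which is stronger than their printed pointwise form. A counterexample shows that the pointwise form alone is insufficient.

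KEY WORDS: Cumulant Function, Least-Squares Cross-Validation, Pair Correlation Function.

# 1. INTRODUCTION

Let $N$ be a simple point process in the plane whose events are recorded in a bounded Borel set $D$. Suppose that $N$ has intensity functions $\lambda=\lambda_1>0$, $\lambda_2$, $\lambda_3$ and $\lambda_4$. These are characterized by Campbell's formula

$$E\sum_{x_1,\dots,x_j\in N}^{\neq} f(x_1,\dots,x_j)=\int f\,\lambda_j\,dx_1\cdots dx_j, \tag{1}$$

where the sum is over distinct events, and either $f\ge0$ or the integral converges absolutely (e.g., Møller and Waagepetersen 2004). Put $g_j=\lambda_j/[\lambda(x_1)\cdots\lambda(x_j)]$. The process is second-order intensity reweighted stationary (SOIRS) if $g_2(x,y)=g(y-x)$, and $g$ is then its pair correlation function (PCF).

Write $|\cdot|$ for area and $D(u)=D\cap(D-u)$. With the translation edge correction, the kernel estimator of the PCF is

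$$\hat g(u;h)=\sum_{y,y'\in N\cap D}^{\neq}\frac{k_h(u-y'+y)}{|D(y'-y)|\,\lambda(y)\lambda(y')}, \tag{2}$$

where $k_h(u)=k(u/h)/h^2$ and the kernel $k$ is integrable and square integrable.

Guan (2007) proposed choosing the bandwidth $h$ by a least-squares cross-validation (LSCV) criterion that omits two events at a time. His Theorem 1 states that its expectation agrees asymptotically with the mean integrated squared error, apart from a term free of $h$. The proof expands the difference between $g_4$ and a product of two PCFs into eleven cumulant terms. After a change of variables involving four translates of the domain, it arrives at eleven triple integrals, of which four are estimated and seven are treated by analogy.

We know of no other proof from these cumulant conditions. Jalilian and Waagepetersen (2018) developed a faster, asymptotically equivalent criterion. Jalilian *et al.* (2019) obtained a related unbiasedness result for orthogonal series estimators, but they assume a bound on the integral of the absolute difference just mentioned (their condition V3). In Guan's theorem such a bound has to be derived.

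The aim here is to derive it without writing out the expansion. We keep Guan's opening reduction to two cross terms and then use two observations. First, the edge correction is a uniform density for the position of a pair, so both cross terms are averages against the same weight. Second, a cumulant that links two pairs leaves at most two points over, so whatever multiplies it is bounded. Sorting partitions by whether they link given groups is a classical device (Leonov and Shiryaev 1959; see Biscio and Lavancier 2016 for point processes). Summing over a linking block first appears, for another purpose, in Dumaz and Malvy (2026), among other places.

Section 2 contains the complete proof. Section 3, which the proof does not use, shows why the printed integrability conditions cannot be taken literally.

# 2. LEAST-SQUARES CROSS-VALIDATION

Fix a maximal lag $r>0$, and let $\hat g^{-(x,x')}$ be the estimator (2) computed without the events $x$ and $x'$. The LSCV criterion is

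$$M(h)=\int_{\|u\|\le r}\hat g(u;h)^2\,du-2\sum_{\substack{x,x'\in N\cap D\\ 0<\|x'-x\|\le r}}\frac{\hat g^{-(x,x')}(x'-x;h)}{|D(x'-x)|\,\lambda(x)\lambda(x')}, \tag{3}$$

and the integrated squared error is

$$R(h)=\int_{\|u\|\le r}[\hat g(u;h)-g(u)]^2\,du.$$

A subscript $n$ indicates that the domain is $D_n$. With $|\partial D_n|$ denoting boundary length, the domains are required to satisfy

$$|D_n|\asymp n^2\quad\text{and}\quad|\partial D_n|=O(n). \tag{4}$$

Guan writes $|D_n|=O(n^2)$, and his accompanying explanation makes clear that growth at this order is intended.

The normalized cumulant function $C_j$ is the $j$th-order cumulant density divided by $\lambda(x_1)\cdots\lambda(x_j)$. Equivalently, the $C_j$ are the symmetric functions defined recursively by

$$g_j(x_1,\dots,x_j)=\sum_{\mathcal P}\prod_{S\in\mathcal P}C_S,\qquad C_S=C_{\#S}(x_i:i\in S), \tag{5}$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$. In particular $C_1=1$ and $g=1+C_2$. Guan's conditions on $N$ are

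$$C_j(x_1,\dots,x_j)=C_j(x_2-x_1,\dots,x_j-x_1)\quad\text{for } j\le4, \tag{6}$$

$$c\equiv1+\sup|C_2|<\infty,\qquad a_2\equiv\int|C_2(w)|\,dw<\infty, \tag{7}$$

$$a_3(u)\equiv\int|C_3(u,w)|\,dw<\infty,\qquad a_4(u,v)\equiv\int|C_4(u,w,w+v)|\,dw<\infty \tag{8}$$

for all $u$ and $v$. He lists two integrals of $C_3$, but by symmetry and (6) both equal $a_3$.

The finiteness in (8) has to persist after integration against the kernel. That is, with $a(u,v)=a_2+a_3(u)+a_3(v)+a_4(u,v)$, we need

$$I(h)\equiv\int_{\|u\|\le r}\int|k_h(u-v)|\,a(u,v)\,dv\,du<\infty. \tag{9}$$

Condition (9) holds whenever $a_3$ and $a_4$ are bounded. For a bounded kernel of compact support, their local integrability is enough. Guan does not display (9), but his proof requires it: if it fails, one of the terms $T_1$, $T_2$, $T_4$ that he sends to zero is infinite for every $n$. Theorem 2 below shows that it cannot simply be dropped.

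*Theorem 1.* Let $N$ be an SOIRS process, and suppose that (4) and (6)–(9) hold. Put $m_n=|D_n|-r|\partial D_n|$. Whenever $m_n>0$,

$$\left|E[M_n(h)-R_n(h)]+\int_{\|u\|\le r}g(u)^2\,du\right|\le\frac{18\,c\,I(h)}{m_n}. \tag{10}$$

In particular, the left side tends to zero as $n\to\infty$.

*Proof.* Let $A_n=\int_{\|u\|\le r}\hat g_n(u;h)g(u)\,du$, and let $B_n$ be the sum in (3). Expanding the square gives

$$M_n(h)-R_n(h)+\int_{\|u\|\le r}g(u)^2\,du=2(A_n-B_n).$$

Let $p_u$ be the uniform probability density on $D_n(u)$, with $p_u=0$ if that set has no area. If $x\in D_n\setminus D_n(u)$, the segment from $x$ to $x+u$ meets $\partial D_n$. So $x$ lies in the region swept out by shifting $\partial D_n$ through $-u$. This region has area at most $\|u\|\,|\partial D_n|$, because a small piece of diameter $\delta$ sweeps out at most $\delta(\|u\|+\delta)$. Hence $\int p_u=1$ and $p_u\le1/m_n$ for $\|u\|\le r$.

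The edge weight of a pair $(x,x+u)$, including the requirement that both points lie in $D_n$, is exactly $p_u(x)$. Since $B_n$ is a sum over four distinct events, (1) gives

$$E[B_n]=\int_{\|u\|\le r}\int k_h(u-v)\left[\iint g_4(x,x+u,y,y+v)\,p_u(x)p_v(y)\,dx\,dy\right]dv\,du. \tag{11}$$

Likewise $E[\hat g_n(u;h)]=\iint k_h(u-v)g(v)p_v(y)\,dy\,dv$, so $E[A_n]$ is (11) with $g(u)g(v)$ in place of $g_4$. As $p_u\le1/m_n$ and $\int p_v\le1$, the bound (10) follows once we show that

$$\int|g_4(x,x+u,y,y+v)-g(u)g(v)|\,dx\le9c\,a(u,v). \tag{12}$$

Together with (9) and $g\le c$, this also gives the absolute convergence needed to apply (1).

To prove (12), use (5) at $(x_1,x_2,x_3,x_4)=(x,x+u,y,y+v)$. Call a set of indices *linking* if it meets both $\{1,2\}$ and $\{3,4\}$. There are $3\times3$ such sets. A partition with no linking block consists of a partition of each pair, so these partitions contribute exactly $g(u)g(v)$. A linking block $S$ leaves at most two indices over. The partitions containing $S$ therefore have total absolute value at most $|C_S|(1+\sup|C_2|)$. Consequently

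$$|g_4-g(u)g(v)|\le c\sum_{S\text{ linking}}|C_S|.$$

Varying $x$ moves the first pair and fixes the second. So, by (6), each $\int|C_S|\,dx$ is one of the integrals $a_2$, $a_3(u)$, $a_3(v)$, $a_4(u,v)$, and is at most $a(u,v)$. This proves (12), and hence (10). Finally, $m_n\to\infty$ by (4). □

The limit in Theorem 1 is Guan's conclusion, written so that $E[R_n(h)]$ need not be assumed finite. The bound gives more when $a_3$ and $a_4$ are bounded. In that case $I(h)\le\pi r^2(\sup a)\int|k|$, so the error is $O(1/|D_n|)$ uniformly in $h$, and the limit holds along every deterministic sequence of bandwidths.

The proof does not use the form of the weight $k_h(u-v)$. It therefore covers Guan's isotropic estimator as well, on replacing that weight throughout, including in (9), by $k[(\|u\|-\|v\|)/h]/(2\pi h\|v\|)$ with a one-dimensional kernel $k$.

# 3. A COUNTEREXAMPLE

## 3.1 A process with at most four events

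We construct a process in which distant pairs tend to have nearly equal lags. Let $b$ be a continuous probability density on $\mathbb R^2$ that vanishes outside $\{1/2\le\|t\|\le1\}$, and let $\beta=\sup b$. Define

$$\phi(x_1,\dots,x_4)=b(x_2-x_1)\,s^2\,b(sd),\qquad s=1+\|x_3-x_1\|,\quad d=x_4-x_3-x_2+x_1.$$

Let $F$ be the sum of $\phi$ over the 24 orderings of its arguments. Then $F$ is nonnegative, continuous, symmetric and translation invariant.

Where $\phi\ne0$ we have $\|d\|\le1/s\le1$. There $s'=1+\|x_4-x_2\|$ differs from $s$ by at most one, so $s/2\le s'\le2s$. Thus

$$\phi\le4\beta^2\sigma^2\,\mathbf 1\{\|d\|\le2/\sigma\}\quad\text{for both }\sigma=s\text{ and }\sigma=s'.$$

Each $x_i$ is absent from one of $s$ and $s'$, and enters $d$ with coefficient $\pm1$. Hence $\int\phi\,dx_i\le16\pi\beta^2$ for every $i$, and $L\equiv\sup\int F\,dx_4$ is finite.

Choose a positive continuous function $\lambda$ with $\int\lambda+L\sup\lambda\le1$. This is allowed because Guan's conditions place no uniform lower bound on the intensity. Set

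$$\lambda_0=1,\qquad\lambda_j=\prod_{i=1}^j\lambda(x_i)\ \ (j=1,2,3),\qquad\lambda_4=(1+F)\prod_{i=1}^4\lambda(x_i).$$

Then $\int\lambda_{j+1}\,dx_{j+1}\le\lambda_j$ for $j=0,\dots,3$. We realize these functions by the usual inclusion–exclusion construction (e.g., Kuna *et al.* 2007). Put

$$J_j=\sum_{i=0}^{4-j}\frac{(-1)^i}{i!}\int\lambda_{j+i}\,dx_{j+1}\cdots dx_{j+i},\qquad j=0,\dots,4.$$

The terms alternate in sign and do not increase in size, so $J_j\ge0$. The binomial theorem gives

$$\sum_{i=0}^{4-j}\frac1{i!}\int J_{j+i}\,dx_{j+1}\cdots dx_{j+i}=\lambda_j. \tag{13}$$

Let $N$ have exactly $j$ events with probability $\int J_j/j!$, placed with joint density proportional to $J_j$. For $j=0$, (13) says that these probabilities sum to one. For $j\ge1$, it says that $N$ has intensity functions $\lambda_j$. By (5),

$$g=1,\qquad C_2=C_3=0,\qquad C_4=F.$$

## 3.2 Results

*Theorem 2.* The process of Section 3.1 is SOIRS and satisfies (6)–(8). Let $D_n=[0,n]^2$, $r=1$ and $h>0$, and let $k$ be a continuous probability density of compact support with $k(0)>0$. Then $M_n(h)$ and $R_n(h)$ have finite expectations for large $n$, but

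$$\limsup_{n\to\infty}\left\{E[M_n(h)]-E[R_n(h)]+\int_{\|u\|\le1}g(u)^2\,du\right\}\le-2k_h(0)<0.$$

*Proof.* Among the conditions, only $a_4(u,v)<\infty$ needs checking. Fix $u$ and $v$, and consider $F(0,u,w,w+v)$ for large $\|w\|$. A nonzero term $\phi(x_1,\dots,x_4)$ requires $\|x_2-x_1\|\le1$. So $\{x_1,x_2\}$ must be one of the pairs $\{0,u\}$ and $\{w,w+v\}$, and $\{x_3,x_4\}$ must be the other. Then $d$ is one of the fixed vectors $\pm u\pm v$, while $s\to\infty$ with $\|w\|$. Eventually $\|sd\|$ is either zero or greater than one, and so $b(sd)=0$. Thus $F(0,u,w,w+v)$ is continuous with compact support in $w$, and $a_4(u,v)$ is finite.

For each large $n$, the variables $M_n(h)$ and $R_n(h)$ are bounded. Indeed, there are at most four events, $\lambda$ is bounded away from zero on $D_n$, and only lags in a fixed bounded set contribute.

Formula (11) and its counterpart for $A_n$ hold because their integrands are nonnegative. Here

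$$g_4(x,x+u,y,y+v)-g(u)g(v)\ge b(u)\,s^2\,b[s(v-u)],\qquad s=1+\|y-x\|.$$

The right side vanishes unless $\|u\|\le1$ and $\|v\|\le2$. For such lags, $p_u(x)p_v(y)\ge n^{-4}$ whenever $x,y\in[2,n-2]^2$. Substituting $t=s(v-u)$ and integrating over $u$ gives

$$E[B_n-A_n]\ge n^{-4}\iint_{x,y\in[2,n-2]^2}\left[\int k_h(-t/s)\,b(t)\,dt\right]dx\,dy.$$

The bracket is bounded and tends to $k_h(0)$ as $\|y-x\|\to\infty$, so the right side tends to $k_h(0)$. The expression in braces in the theorem equals $-2E[B_n-A_n]$, which completes the proof. □
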